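\documentclass[11pt,leqno]{amsart}
\usepackage{amsmath,amssymb,a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\N{{\mathbb N}}
\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\T{{\mathbb T}}
\def\CO{\mathcal{O}}
\def\cA{\mathcal{A}}
\def\cW{\mathcal{W}}
\def\VMO{\mathrm{VMO}}
\def\BMO{\mathrm{BMO}}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}

\title[Products of Toeplitz matrices and mean oscillation]{Spectrum of the product of Toeplitz matrices and vanishing mean oscillation, with application in probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

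\begin{document}

\begin{abstract}
Let $f$ and $g$ be bounded measurable real symbols with $g\geq 0$. We prove that the spectrum of $T_n(f)T_n(g)$ converges to that of $T(f)T(g)$ as soon as $T(f)$ and $T(g)$ commute modulo compact operators. Without this assumption, we confine the spurious limit points to an interval given by the local ranges of the symbols. We then find the exact regularity needed on one symbol. For a fixed $f$, the convergence holds for every $g$ if and only if $f$ has vanishing mean oscillation, and the largest eigenvalue converges for every $g$ if and only if the positive part of $f$ has vanishing mean oscillation. Finally, for even $f$, the periodogram integrated against $f$ satisfies a large deviation principle for all centered real stationary Gaussian processes with bounded spectral density if and only if $f$ has vanishing mean oscillation.
\end{abstract}

\maketitle

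\section{Introduction}

Let $\T=\R/2\pi\Z$. Denote by $\Pi$ and $\Pi_n$ the orthogonal projections of $L^2(\T)$ onto the Fourier modes $k\geq 0$ and $0\leq k\leq n$. A function $f\in L^\infty(\T)$, acting by multiplication, defines the Toeplitz operator and the Toeplitz matrices
\begin{equation}
T(f)=\Pi f\Pi \qquad\text{and}\qquad T_n(f)=\Pi_n f\Pi_n ,
\end{equation}
which we consider on $\im\Pi$ and $\im\Pi_n$. If $f,g\in L^\infty(\T,\R)$ and $g\geq0$, the eigenvalues $\lambda_0^n,\ldots,\lambda_n^n$ of $T_n(f)T_n(g)$ are real. Their distribution is known from Bercu, Gamboa and Rouault \cite{BGR} and Serra Capizzano \cite{Se}: for every continuous $\varphi$,
\begin{equation}\label{szego}
\frac1n\sum_{k=0}^n\varphi(\lambda_k^n)\longrightarrow\frac1{2\pi}\int_\T\varphi(f(x)g(x))\,dx .
\end{equation}
This does not locate the extreme eigenvalues, on which the large deviations of Gaussian quadratic forms depend.

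Bercu, Bony and Bruneau \cite{BBB} proved by semi-classical methods that, for continuous $f$ and $g$, the spectrum of $T_n(f)T_n(g)$ converges to the spectrum of $T(f)T(g)$. As they point out in \cite{BBB2}, this also follows from a result of Roch and Silbermann \cite{RS}. The algebraic methods of \cite{RS,Si}, presented in the books \cite{BS1,BS2}, extend to discontinuous symbols with a suitable local structure, such as piecewise continuous or locally normal symbols. There, the localization takes place at the points of $\T$ or on the fibers of the algebra $QC$ of quasicontinuous functions. In another direction, Rambour \cite{Ra} obtained the growth of the largest eigenvalue for unbounded Fisher--Hartwig symbols. Finite sections with general bounded symbols can behave badly: Treil \cite{Tr} found an invertible Toeplitz operator, with a complex symbol, to which the finite section method does not apply.

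The aim of this paper is to find how far the theorem of \cite{BBB} extends among bounded measurable symbols. We show that it holds for all of them outside an explicit interval, and that it holds in full when the commutator of $T(f)$ and $T(g)$ is compact. Our main result is a converse: \emph{a symbol $f$ gives convergence for every bounded $g\geq0$ only if $f$ has vanishing mean oscillation}. For any other $f$, even one with a single jump, we construct a symbol $g$, bounded and bounded away from zero, for which an extreme eigenvalue has no limit at all. For even $f$, the large deviation principle then fails.

We claim no novelty for the cases of convergence covered by the algebraic methods, which include piecewise continuous symbols and the case where one symbol is in $QC$. As far as we know, the localization for arbitrary bounded symbols, the convergence under the commutator condition alone, and the converse are new.

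The proofs rest on the pointwise inequality
\begin{equation}\label{key}
f\leq 2\re h-\kappa^{-1}g|h|^2 ,
\end{equation}
where $\kappa>0$ and $h$ is an auxiliary function. For analytic $h$, this is a form of the two-weight Helson--Szeg\H{o} condition of Cotlar and Sadosky \cite{CS}, and it bounds the spectrum of $T(f)T(g)$ by $\kappa$. For $h$ of small mean oscillation, it excludes spurious limit points above $\kappa$, and we obtain such functions from a theorem of Uchiyama \cite{Uc}. The converse exploits the gap between these two classes of functions $h$. We choose $h$ analytic, with equality in \eqref{key}, and we correlate it with quasimodes of $T_n(f)$ so as to push an eigenvalue above $\kappa$.

Section \ref{s2} contains the statements on Toeplitz operators, and Section \ref{s3} their probabilistic consequence. The tools are gathered in Section \ref{s4}. We prove the convergence theorems in Section \ref{s5} and the characterization in Section \ref{s6}. The remaining proofs are in Section \ref{s7}.

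\section{Main results on Toeplitz operators}\label{s2}

Let $f,g\in L^\infty(\T,\R)$ with $g\geq0$. Suprema and infima of such functions are essential ones. We set $\Pi_\infty=\Pi$ and $T_\infty=T$. By \cite[Lemma 2.1]{BBB}, for $n\in\N\cup\{\infty\}$, the product $T_n(f)T_n(g)$ has the same spectrum as the self-adjoint operator
\begin{equation*}
S_n=T_n(g)^{1/2}T_n(f)T_n(g)^{1/2}.
\end{equation*}
The extrema of this spectrum are denoted by $\lambda^n_{\min}(f,g)$ and $\lambda^n_{\max}(f,g)$, and we omit the index when $n=\infty$. For $\lambda\in\R$, consider the following properties:

\smallskip
{\it i)} $\lambda\in\sigma(T(f)T(g))$,

{\it ii)} $\dist(\lambda,\sigma(T_n(f)T_n(g)))\to0$ as $n\to\infty$,

{\it iii)} $\dist(\lambda,\sigma(T_n(f)T_n(g)))\to0$ along a subsequence.
\smallskip

\noindent
We say that \emph{the spectrum converges} if they are equivalent for all $\lambda$. This amounts to the convergence of $\sigma(T_n(f)T_n(g))$ to $\sigma(T(f)T(g))$ in the Hausdorff distance, and it implies the convergence of both extrema.

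For $|z|<1$, let $\mu_z$ be the Poisson measure of $z$ on $\T$. A \emph{local range} of $(f,g)$ is the support $K\subset\R^2$ of a weak limit of the laws of $(f,g)$ under $\mu_{z_k}$, where $|z_k|\to1$. Let $m(f,g)$ and $M(f,g)$ be the infimum and the supremum of
\begin{equation*}
\big\{st;\ (s,t)\in\conv K\text{ for some local range }K\big\}.
\end{equation*}
For continuous symbols, the local ranges are points, and these numbers are $\inf(fg)$ and $\sup(fg)$.

\begin{theorem}\label{t1}
Let $f,g\in L^\infty(\T,\R)$ with $g\geq0$. Then i) implies ii) for every $\lambda$. The three properties are equivalent for $\lambda\notin[m(f,g),M(f,g)]$.
\end{theorem}

\begin{theorem}\label{t2}
Let $f,g\in L^\infty(\T,\R)$ with $g\geq0$, and suppose that $T(f)T(g)-T(g)T(f)$ is compact. Then $[m(f,g),M(f,g)]\subset\sigma_{\rm ess}(T(f)T(g))$, and the spectrum converges.
\end{theorem}

For an arc $I$ of length $|I|$, let $h_I$ be the mean of a function $h$ on $I$, and put
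\begin{equation*}
\osc(h,I)=\frac1{|I|}\int_I|h-h_I|\,dx,\qquad \osc_0(h)=\lim_{r\to0}\ \sup_{|I|\leq r}\osc(h,I).
\end{equation*}
Sarason's space $\VMO$ of functions of vanishing mean oscillation is defined by $\osc_0(h)=0$, and $QC=L^\infty\cap\VMO$ (see \cite{Sa}). We write $f_+=\max(f,0)$. Here is our main result.

\begin{theorem}\label{t3}
Let $f\in L^\infty(\T,\R)$.

a) If $f_+\in\VMO$, then $\lambda^n_{\max}(f,g)\to\lambda_{\max}(f,g)$ for every non-negative $g\in L^\infty(\T)$.

b) If $f_+\notin\VMO$, there exists $g\in L^\infty(\T)$ with $\inf g>0$ such that
\begin{equation*}
0<\lambda_{\max}(f,g)\leq\liminf_{n\to\infty}\lambda^n_{\max}(f,g)<\limsup_{n\to\infty}\lambda^n_{\max}(f,g).
\end{equation*}
This symbol is even if $f$ is even. With at most two exceptions, it is continuous at every point where $f$ is continuous.
\end{theorem}

Replacing $f$ by $-f$ gives the corresponding statement for the smallest eigenvalue.

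\begin{corollary}\label{c1}
For $f\in L^\infty(\T,\R)$, the following are equivalent:

a) $f\in\VMO$,

b) the spectrum converges for every non-negative $g\in L^\infty(\T)$,

c) $\lambda^n_{\min}(f,g)$ and $\lambda^n_{\max}(f,g)$ have limits for every $g\in L^\infty(\T)$ with $\inf g>0$.

\noindent
Likewise, for a non-negative $g\in L^\infty(\T)$, the spectrum converges for every $f\in L^\infty(\T,\R)$ if and only if $g\in\VMO$.
\end{corollary}

For non-negative symbols, the worst possible failure can be computed.

\begin{example}\label{ex}
If $f,g\in L^\infty(\T)$ are non-negative, then $\lambda^n_{\max}(f,g)\leq4\lambda_{\max}(f,g)$ for all $n$. For every $\alpha<4$, there are indicator functions $f,g$ such that $\limsup\lambda^n_{\max}(f,g)>\alpha\lambda_{\max}(f,g)$.
\end{example}

\section{Application in probability}\label{s3}

Consider a centered real stationary Gaussian process $(X_n)$ whose spectral density $g$ is bounded. Thus $g$ is even and non-negative, and $(X_0,\ldots,X_n)$ has covariance $T_n(g)$. For $f\in L^\infty(\T,\R)$, set
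\begin{equation*}
\cW_n(f)=\frac1{2\pi n}\int_\T f(x)\Big|\sum_{j=0}^nX_je^{ijx}\Big|^2dx .
\end{equation*}
Only the even part of $f$ contributes, so we take $f$ even. Given $\alpha\leq0\leq\beta$ such that $\alpha\leq fg\leq\beta$, let $D_{\alpha,\beta}=\{t\in\R;\ 2t\alpha<1,\ 2t\beta<1\}$ and
\begin{equation*}
L(t)=-\frac1{4\pi}\int_\T\log(1-2tf(x)g(x))\,dx,\qquad J_{\alpha,\beta}(y)=\sup_{t\in D_{\alpha,\beta}}\{yt-L(t)\}.
\end{equation*}
All large deviation principles (LDP) are at speed $n$, in the sense of \cite{DZ}.

\begin{corollary}\label{c2}
Let $f\in L^\infty(\T,\R)$ be even.

a) If $T(f)T(g)-T(g)T(f)$ is compact, then $(\cW_n(f))$ satisfies an LDP with good rate function $J_{\alpha,\beta}$, where $\alpha=\min(\lambda_{\min}(f,g),0)$ and $\beta=\max(\lambda_{\max}(f,g),0)$. When $f\in\VMO$, this applies to every bounded spectral density $g$.

b) If $f\notin\VMO$, there is a spectral density $g$, bounded and bounded away from zero, for which $(\cW_n(f))$ satisfies no LDP, whatever the rate function.
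\end{corollary}

\begin{remark}
Part b) applies to $f={\bf 1}_{[-a,a]}$ with $0<a<\pi$, that is, to the empirical spectral distribution function. The density $g$ is then continuous outside a finite set.
\end{remark}

\section{Toeplitz operators and mean oscillation}\label{s4}

Norms, scalar products and integrals written without a differential refer to the measure $dx/2\pi$. We denote by $H^p$ the Hardy spaces and by $\cA=H^\infty\cap C^0(\T)$ the disk algebra.

\subsection{An operator on the whole space}

For $n\in\N\cup\{\infty\}$, we introduce the self-adjoint operator on $L^2(\T)$
\begin{equation*}
B_n=B_n(f,g)=g^{1/2}\Pi_nf\Pi_ng^{1/2}.
\end{equation*}
With $X=\Pi_ng^{1/2}$, we have $B_n=X^*T_n(f)X$ and $XX^*=T_n(g)$. Hence $B_n$ and $T_n(f)T_n(g)$ have the same non-zero spectrum. For finite $n$, we set
\begin{equation*}
\Lambda_n(f,g)=\max\sigma(B_n)=\max(\lambda^n_{\max}(f,g),0).
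\end{equation*}
Since $\Pi_n=\Pi-e^{i(n+1)x}\Pi e^{-i(n+1)x}$, every $h\in L^\infty(\T)$ satisfies
\begin{equation}\label{comm}
[h,\Pi_n]=[h,\Pi]-e^{i(n+1)x}[h,\Pi]e^{-i(n+1)x}.
\end{equation}
The theorems of Nehari and Fefferman give $\|[h,\Pi]\|\leq C\|h\|_{\BMO}$ (see \cite{Ga}), and $[h,\Pi]$ is compact for continuous $h$. Moreover, the $\BMO$ distance from $h$ to $C^0(\T)$ is at most $C\osc_0(h)$ by \cite{Sa}. The essential norm therefore obeys
\begin{equation}\label{ess}
\|[h,\Pi]\|_{\rm ess}\leq C\osc_0(h).
\end{equation}

\subsection{A commutator estimate}

\begin{lemma}\label{l1}
Let $\kappa>0$.

a) Suppose that \eqref{key} holds for functions $h\in L^\infty(\T)$ with arbitrarily small $\osc_0(h)$. Then iii) implies i) for every $\lambda>\kappa$.

b) If \eqref{key} holds for some $h\in\cA$, then $\limsup\Lambda_n(f,g)\leq\kappa$.
\end{lemma}

\begin{proof}
Let $n\in\N\cup\{\infty\}$, $\|v\|=1$ and $p=\Pi_ng^{1/2}v$. From \eqref{key},
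\begin{equation*}
\<B_nv,v\>=\<fp,p\>\leq2\re\<hp,p\>-\kappa^{-1}\|g^{1/2}hp\|^2 .
\end{equation*}
Now $\<hp,p\>=\<g^{1/2}hp,v\>-\<[h,\Pi_n]p,g^{1/2}v\>$, and $2\re\<w,v\>-\kappa^{-1}\|w\|^2\leq\kappa$ for all $w$. Thus
\begin{equation}\label{basic}
\<B_nv,v\>\leq\kappa+2\|g\|_\infty^{1/2}\,\|[h,\Pi_n]p\| .
\end{equation}

Suppose that $B_nv_n=\lambda_nv_n$, $\|v_n\|=1$ and $\lambda_n\to\lambda>\kappa$ along a subsequence. The antilinear involution $v\mapsto e^{inx}\overline v$ commutes with $\Pi_n$, $f$ and $g^{1/2}$, so we can choose $v_n=e^{inx}\overline{v_n}$. We can also assume that $v_n$ has a weak limit $v$. As $B_n\to B_\infty$ strongly, we get $B_\infty v=\lambda v$, which gives {\it i)} if $v\neq0$. If $v=0$, then both $p_n=\Pi_ng^{1/2}v_n$ and $e^{-inx}p_n=\overline{p_n}$ tend weakly to $0$. In that case \eqref{comm}, \eqref{ess} and \eqref{basic} yield $\lambda\leq\kappa+C\|g\|_\infty\osc_0(h)$, which is false for $\osc_0(h)$ small. This proves {\it a)}.

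If $h\in\cA$, then $[h,\Pi]$ vanishes on $\im\Pi$, and \eqref{basic} gives $B_\infty\leq\kappa$. Since $\osc_0(h)=0$, part {\it b)} follows from {\it a)}.
\end{proof}

\subsection{A partition of unity}

We use the following theorem of Uchiyama \cite[Theorem 1]{Uc}, which extends a construction of Garnett and Jones. Let $q>1$, and let $E_1,\ldots,E_r\subset\R$ be measurable sets such that $\min_j|I\cap E_j|/|I|<4^{-q}$ for every interval $I$. Then there are functions $\chi_1,\ldots,\chi_r$ with
\begin{equation}\label{part}
0\leq\chi_j\leq1,\qquad\sum_j\chi_j=1,\qquad\chi_j=0\text{ a.e. on }E_j,
\end{equation}
and $\|\chi_j\|_{\BMO}\leq C_r/q$.

\begin{lemma}\label{l2}
Let $E_1,\ldots,E_r\subset\T$ be measurable sets such that $\min_j|I\cap E_j|/|I|\to0$ uniformly as $|I|\to0$. For every $\varepsilon>0$, there are functions $\chi_j$ on $\T$ satisfying \eqref{part} and $\osc_0(\chi_j)\leq\varepsilon$.
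\end{lemma}

\begin{proof}
Fix $q>1$. Cover $\T$ by finitely many open arcs $U_i$, so short that $\min_j|I\cap E_j|/|I|<4^{-q}$ for all arcs $I\subset U_i$. Viewing $U_i$ as an interval of $\R$, we apply Uchiyama's theorem to the sets $E_j\cap U_i$ and get functions $\chi_{ij}$. Let $(\theta_i)$ be a continuous partition of unity subordinate to $(U_i)$. Then $\chi_j=\sum_i\theta_i\chi_{ij}$ satisfies \eqref{part}. On an arc $I$, freezing the $\theta_i$ at one point of $I$ produces an error which tends to $0$ uniformly with $|I|$, and leaves a convex combination of the $\chi_{ij}$. Hence $\osc_0(\chi_j)\leq C_r/q$.
\end{proof}

\section{Proof of Theorems \ref{t1} and \ref{t2}}\label{s5}

We write $m=m(f,g)$ and $M=M(f,g)$. If $x$ is a Lebesgue point of $f$ and $g$, a radial approach to $e^{ix}$ shows that $\{(f(x),g(x))\}$ is a local range. Thus $m\leq fg\leq M$ almost everywhere.

\subsection{The implication {\it i)} gives {\it ii)}}\label{s51}

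As in \cite{BBB}, this comes from the strong convergence of $S_n\Pi_n$ to $S_\infty$ on $\im\Pi$. If $\lambda\in\sigma(S_\infty)$ and $\varepsilon>0$, there is $u\in\im\Pi$ with $\|(S_\infty-\lambda)u\|<\varepsilon\|u\|$. Then $\|(S_n-\lambda)\Pi_nu\|<\varepsilon\|\Pi_nu\|$ for large $n$, so that $\dist(\lambda,\sigma(S_n))<\varepsilon$. This proves {\it ii)}.

Next, suppose that $\|(T(f)T(g)-\lambda)\Pi v\|\geq\delta\|\Pi v\|$ for all $v\in L^2(\T)$. Take $v=e^{ikx}u$ and let $k\to+\infty$. Since $e^{-ikx}\Pi e^{ikx}\to1$ strongly, we get $\|(fg-\lambda)u\|\geq\delta\|u\|$. Hence $\sigma(T(f)T(g))$ contains the essential range of $fg$. In particular,
\begin{equation}\label{lower}
\sup(fg)\leq\lambda_{\max}(f,g)\leq\liminf_{n\to\infty}\lambda^n_{\max}(f,g).
\end{equation}

\subsection{The implication {\it iii)} gives {\it i)} outside $[m,M]$}

\begin{lemma}\label{l3}
If $fg\leq-a<0$, then $\lambda^n_{\max}(f,g)\leq-a$ for all $n\in\N$.
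\end{lemma}

\begin{proof}
Here $\inf g>0$. For $p\in\im\Pi_n$,
\begin{equation*}
\<T_n(g)^{-1}p,p\>=\sup_{q\in\im\Pi_n}\big(2\re\<p,q\>-\<gq,q\>\big)\leq\<g^{-1}p,p\>.
\end{equation*}
Therefore $T_n(f)\leq-aT_n(g^{-1})\leq-aT_n(g)^{-1}$, that is, $S_n\leq-a$.
\end{proof}

\begin{lemma}\label{l4}
If $\kappa>\max(M,0)$, then \eqref{key} holds for functions $h\in L^\infty(\T,\R)$ with arbitrarily small $\osc_0(h)$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the family of non-empty compact subsets $K$ of $[-\|f\|_\infty,\|f\|_\infty]\times[0,\|g\|_\infty]$ such that $st\leq M$ on $\conv K$. It contains the local ranges and it is compact for the Hausdorff distance.

For $K\in\mathcal K$, the set $\conv K$ does not meet the closed convex set $\Gamma=\{s>0,\ t>0,\ st\geq\kappa\}$. Hence $\max_K(as+bt)<\inf_\Gamma(as+bt)$ for some real $a,b$. Necessarily $a,b\geq0$, and the infimum equals $2(ab\kappa)^{1/2}$. By continuity, we can take $a,b>0$. With $c=(b\kappa/a)^{1/2}$, this says that $K$ lies in the open half-plane
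\begin{equation*}
H_c=\{(s,t);\ s<2c-\kappa^{-1}tc^2\}.
\end{equation*}
The condition $K\subset H_c$ is open in $\mathcal K$. So there are $c_1,\ldots,c_r$ such that every $K\in\mathcal K$ lies in one of the $H_{c_j}$.

Put $E_j=\{x;\ (f(x),g(x))\notin H_{c_j}\}$. Then $\min_j\mu_z(E_j)\to0$ as $|z|\to1$. Otherwise, some weak limit of the laws of $(f,g)$ would charge each closed set $\R^2\setminus H_{c_j}$, although its support belongs to $\mathcal K$. For a short arc $I$ with center $x$ and $z=(1-|I|)e^{ix}$, we have $|I\cap E_j|/|I|\leq C\mu_z(E_j)$. Thus Lemma \ref{l2} applies, and $h=\sum_jc_j\chi_j$ satisfies $\osc_0(h)\leq\varepsilon\sum_jc_j$.

For almost every $x$, we have $f(x)<2c_j-\kappa^{-1}g(x)c_j^2$ whenever $\chi_j(x)>0$. Since $g(x)\geq0$, the right-hand side is a concave function of $c_j$, and \eqref{key} follows.
\end{proof}

Let now $\lambda\notin[m,M]$ satisfy {\it iii)}. Changing $f$ into $-f$ if necessary, we assume $\lambda>M$. Lemma \ref{l3} excludes the case $M<0$. We can then choose $\kappa\in\,]M,\lambda[$ and apply Lemmas \ref{l4} and \ref{l1}. This completes the proof of Theorem \ref{t1}.

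\subsection{Essential spectrum when the commutator is compact}

Assume that $R=[T(f),T(g)]$ is compact. We identify $\R^2$ with $\mathbb C$ and put $a=f+ig$. Let $K$ be a local range, associated with a limit law $\nu$ and a sequence $(z_j)$. We may suppose that $z_j\to z_\infty$. The first lemma goes back to Gorkin and Zheng \cite{GZ}, who characterized the compact commutators of Toeplitz operators. We include the short proof of the part that we need.

\begin{lemma}\label{l5}
The set $K$ is contained in a line.
\end{lemma}

\begin{proof}
For $z=z_j$, let $b=(e^{ix}-z)/(1-\overline ze^{ix})$ and $e=(1-|z|^2)^{1/2}/(1-\overline ze^{ix})$. Write $\xi\otimes\xi'=\<\cdot,\xi'\>\xi$ and $\xi_f=T(b)^*T(f)e$. The identities $T(b)^*T(f)T(b)=T(f)$ and $1-T(b)T(b)^*=e\otimes e$ give
\begin{equation*}
T(b)^*RT(b)-R=\xi_f\otimes\xi_g-\xi_g\otimes\xi_f .
\end{equation*}
As $j\to\infty$, $T(b)^*$ tends strongly to the unimodular constant $-\overline{z_\infty}$. So the left-hand side tends to $0$ in norm. The right-hand side has rank at most two, and the square of its Hilbert--Schmidt norm is at least
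\begin{equation}\label{gram}
2\big(\|\xi_f\|^2\|\xi_g\|^2-(\re\<\xi_f,\xi_g\>)^2\big).
\end{equation}
The functions $b^le$, $l\in\Z$, form an orthonormal basis of $L^2(\T)$, and those with $l\geq0$ span $\im\Pi$. Since $f$ is real, $|\<fe,b^le\>|$ is even in $l$. Hence $\|\xi_f\|^2=\sum_{l\geq1}|\<fe,b^le\>|^2$ is half the variance of $f$ under $\mu_z$. By polarization, \eqref{gram} is half the determinant of the covariance matrix of $(f,g)$ under $\mu_z$. The covariance matrix of $\nu$ is therefore singular.
\end{proof}

We need two facts on Toeplitz operators with bounded symbols (see \cite[Chapter 7]{Do}). By a theorem of Douglas, $\sigma_{\rm ess}(T(a))$ is connected. By the theorems of Coburn and Widom--Devinatz, if $T(a)$ is Fredholm, there are $l\in\Z$, $h\in H^\infty$ and $\delta>0$ such that
\begin{equation}\label{WD}
\re(e^{ilx}ah)\geq\delta\quad\text{a.e.}
\end{equation}

\begin{lemma}\label{l6}
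We have $\conv K\subset\sigma_{\rm ess}(T(a))$.
\end{lemma}

\begin{proof}
Suppose that $T(a-\zeta)$ is Fredholm for some $\zeta\in\conv K$. By Lemma \ref{l5}, after replacing $a$ by a unimodular multiple of $a-\zeta$, we have $\zeta=0$ and $K\subset\R$. Take $l,h,\delta$ as in \eqref{WD}. Then $|a|$ is bounded below, so $0\notin K$ and $\tau=\nu(]0,+\infty[)$ lies in $]0,1[$.

Put $h_1=z_\infty^lh$. Under $\mu_{z_j}$, we have $\im a\to0$ and $e^{ilx}\to z_\infty^l$ in probability. Thus $\re a\,\re h_1\geq\delta/2$ with probability tending to $1$. Consequently, $h_1$ belongs to the sets
\begin{equation*}
\Delta_\pm=\big\{w;\ |w|\leq\|h\|_\infty,\ \pm\re w\geq\delta/(2\|a\|_\infty)\big\}
\end{equation*}
with probabilities tending to $\tau$ and $1-\tau$. By Runge's theorem, there is a polynomial $Q$ with $|Q-1|\leq\varepsilon$ on $\Delta_+$ and $|Q|\leq\varepsilon$ on $\Delta_-$. As $Q(h_1)\in H^\infty$,
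\begin{equation*}
\int Q(h_1)^2\,d\mu_{z_j}=\Big(\int Q(h_1)\,d\mu_{z_j}\Big)^2 .
\end{equation*}
Letting $j\to\infty$ and then $\varepsilon\to0$, we find $\tau=\tau^2$, a contradiction.
\end{proof}

In the Calkin algebra, $T(a)$ is normal, with real part $T(f)$ and imaginary part $T(g)$. Therefore
\begin{equation*}
\sigma_{\rm ess}(T(f)T(g))=\{st;\ s+it\in\sigma_{\rm ess}(T(a))\}.
\end{equation*}
This set is a compact interval by Douglas's theorem, so it contains $[m,M]$ by Lemma \ref{l6}. Theorem \ref{t2} now follows from Theorem \ref{t1}.

\section{Proof of Theorem \ref{t3}}\label{s6}

\subsection{The sufficient condition}

Assume that $f_+\in\VMO$, and put $\lambda=\limsup\lambda^n_{\max}(f,g)$. By \eqref{lower}, it is enough to show that $\lambda\leq\lambda_{\max}(f,g)$, and we may assume $\lambda>\sup(fg)$. Then $\sup(fg)\geq0$ by Lemma \ref{l3}. For $\sup(fg)<\kappa<\lambda$, the function $h=f_+$ satisfies \eqref{key}. Lemma \ref{l1} gives $\lambda\in\sigma(T(f)T(g))$, which proves {\it a)}.

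\subsection{Choice of the scales}

From now on, $f_+\notin\VMO$. Unless otherwise stated, the positive constants $C,C_0,\delta_0,\delta_1,\ldots$ depend only on $f$.

The space $\VMO$ is stable under uniform limits and under composition with Lipschitz functions. Hence $\{t;\ (f-t)_+\in\VMO\}$ is a half-line $[t_0,+\infty[$ with $t_0>0$. Multiplying $f$ by a positive constant, we assume $t_0=10$, and we write
\begin{equation*}
f=f_0+\psi,\qquad f_0=\min(f,10),\qquad\psi=(f-10)_+\in\VMO .
\end{equation*}
For $N=n+1$ and $y\in\T$, let $e_y(x)=N^{-1/2}\sum_{j=0}^ne^{ij(x-y)}$. It is a unit vector, and $p(y)=N^{1/2}\<p,e_y\>$ for $p\in\im\Pi_n$. The Fej\'er kernel $|e_y(x)|^2$ is bounded by $\min(N,\pi^2N^{-1}|x-y|^{-2})$, where $|x-y|$ is the distance in $\T$.

\begin{lemma}\label{l7}
There are $\delta_1>0$, $\ell\geq1$, arcs $I_k$ with $1\geq|I_k|\to0$, and points $x_k\in I_k$ such that
\begin{equation}\label{spread}
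\big|\{x\in I_k;\ |f_0(x)-c|\geq\delta_1\}\big|\geq\delta_1|I_k|\qquad\text{for all }c\in[7,10],
\end{equation}
and $\<f_0e_{x_k},e_{x_k}\>\geq8$ for $n=n_k=\lceil\ell/|I_k|\rceil-1$.
\end{lemma}

\begin{proof}
The function $w=(f_0-9)_+=(f-9)_+-\psi$ is not in $\VMO$. So there are arbitrarily short arcs $I$ with $\osc(w,I)\geq2\delta_0$. Each of them contains an arc $I'$ such that
\begin{equation}\label{sun}
(f_0)_{I'}\geq9\qquad\text{and}\qquad\osc(f_0,I')\geq\delta_0 .
\end{equation}
Indeed, if $(f_0)_I\geq9$, we take $I'=I$, since $\osc(w,I)\leq2\osc(f_0,I)$. Otherwise, the rising sun lemma of F.~Riesz (see \cite{KLS}) provides disjoint subarcs of $I$ on each of which $f_0$ has mean $9$, and outside which $f_0\leq9$ almost everywhere. One of them satisfies $w_{I'}\geq w_I\geq\delta_0$, and $\osc(f_0,I')=2w_{I'}$.

Let $(I_k)$ be a sequence of arcs satisfying \eqref{sun}, with $1\geq|I_k|\to0$. For every $c$, the mean of $|f_0-c|$ on $I_k$ is at least $\delta_0/2$. As $f_0$ is bounded, this gives \eqref{spread}. Finally, the mean of $y\mapsto\<f_0e_y,e_y\>$ on $I_k$ differs from $(f_0)_{I_k}$ by at most
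\begin{equation*}
C\int_{-\pi}^{\pi}|e_0(x)|^2\min(1,|x|/|I_k|)\,dx\leq C\,\frac{1+\log\ell}{\ell}.
\end{equation*}
This is less than $1$ for $\ell$ large, which provides $x_k$.
\end{proof}

Extracting a subsequence, we assume that $x_k\to x_*$. We set
\begin{equation*}
Z=\{x_*,-x_*\}\qquad\text{and}\qquad\chi=\psi+\dist(\cdot,Z).
\end{equation*}
Then $\chi\in L^\infty\cap\VMO$ and $\chi>0$ almost everywhere. We often write $n=n_k$, $N=n_k+1$ and $A=T_{n_k}(f_0)$. Note that $\ell\leq N|I_k|\leq\ell+1$.

A bounded sequence $(u_k)$ in $L^2(\T)$ will be called \emph{concentrated} if $\|\chi u_k\|\to0$.

\begin{lemma}\label{l8}
The sequence $(e_{x_k})$ is concentrated. If $(u_k)$ is concentrated, so are $(hu_k)$, $(\Pi_{n_k}u_k)$ and $(b(A)\Pi_{n_k}u_k)$, for all $h\in L^\infty(\T)$ and $b\in C^0(\R)$.
\end{lemma}

\begin{proof}
Fix $r\geq3$, and let $rI_k$ be the arc with the same center as $I_k$ and length $r|I_k|$. By \eqref{spread} with $c=10$, $\psi$ vanishes on a subset of $I_k$ of measure at least $\delta_1|I_k|$. Hence $\psi_{rI_k}\leq r\delta_1^{-1}\osc(\psi,rI_k)\to0$, and $\chi_{rI_k}\to0$. The bound on the Fej\'er kernel gives $\|\chi e_{x_k}\|^2\leq Cr\chi_{rI_k}+C/r$, and the first assertion follows.

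The case of $(hu_k)$ is clear. Since $\chi L^2(\T)$ is dense, $u_k$ and $e^{-iNx}u_k$ tend weakly to $0$. So $[\chi,\Pi_{n_k}]u_k\to0$ by \eqref{comm} and \eqref{ess}, and $(\Pi_{n_k}u_k)$ is concentrated. This settles the case of a polynomial $b$, and the general case follows by uniform approximation.
\end{proof}

\subsection{Construction of the quasimodes}

Let $\Omega_k=(1+N(1-e^{i(x-x_k)}))^{-1}$, which is invertible in $\cA$, and let $\omega=|\Omega_k|$. We have
\begin{equation}\label{omega}
\frac1{1+N|1-e^{i(x-x_k)}|}\leq\omega\leq\frac1{(1+N^2|1-e^{i(x-x_k)}|^2)^{1/2}},\qquad\int\omega^2=\frac1{2N+1}.
\end{equation}
To treat even symbols, we use the conjugation $u^\sharp(x)=\overline{u(-x)}$.

\begin{lemma}\label{l9}
Let $\eta$ be the inverse of a positive integer. After extraction of a subsequence, there are $c\in[7,10]$ and a concentrated sequence $p_k\in\im\Pi_{n_k}$ such that
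\begin{equation}\label{quasi}
|p_k(x_k)|\geq\tfrac12N^{1/2},\qquad\|\omega p_k\|^2\leq15,\qquad\|p_k\|^2\leq15/\eta,\qquad\|(A-c)p_k\|^2\leq15\eta .
\end{equation}
If $f$ is even, we can take $p_k^\sharp=p_k$.
\end{lemma}

\begin{proof}
For $c\in\eta\Z\cap[7,10]$, put $b_c(t)=(1-|t-c|/\eta)_+$ and $d_c(y)=\<b_c(A)e_y,e_y\>$. The sum of the $b_c$ is at most $1$, and it equals $1$ on $[7,10]$. Since $A\leq10$ and $\<Ae_{x_k},e_{x_k}\>\geq8$, the spectral measure of $e_{x_k}$ gives mass at least $1/3$ to $[7,10]$. Thus $\sum_cd_c\leq1$ and $\sum_cd_c(x_k)\geq1/3$. By \eqref{omega},
\begin{equation*}
\sum_c\Big(\eta+N\int d_c\,\omega^2\Big)\leq5\leq15\sum_cd_c(x_k).
\end{equation*}
So there is $c$ such that
\begin{equation}\label{pigeon}
\eta+N\int d_c\,\omega^2\leq15\,d_c(x_k).
\end{equation}
Along a subsequence, $c$ does not depend on $k$. Define $p_k=b_c(A)e_{x_k}/d_c(x_k)$. Then $p_k(x_k)=N^{1/2}$. The Cauchy--Schwarz inequality for the form of $b_c(A)$, the bound $b_c^2\leq b_c$ and the size of the support of $b_c$ give
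\begin{equation}\label{point}
|p_k(y)|^2\leq N\frac{d_c(y)}{d_c(x_k)},\qquad\|p_k\|^2\leq\frac1{d_c(x_k)},\qquad\|(A-c)p_k\|^2\leq\frac{\eta^2}{d_c(x_k)}.
\end{equation}
Together with \eqref{pigeon}, this proves \eqref{quasi}. As $d_c(x_k)\geq\eta/15$, the sequence is concentrated by Lemma \ref{l8}.

If $f$ is even, the conjugation $\sharp$ commutes with $A$, and $d_c$ and $\chi$ are even. Both $(p_k+p_k^\sharp)/2$ and $(p_k-p_k^\sharp)/(2i)$ then satisfy \eqref{point} and are concentrated. One of them has modulus at least $N^{1/2}/2$ at $x_k$, and we take it in place of $p_k$.
\end{proof}

\subsection{An analytic perturbation}

In the next lemma, it is essential that $\delta_3$ does not depend on $\eta$.

\begin{lemma}\label{l10}
There are $\delta_3>0$, independent of $\eta$ and $k$, and functions $\varphi_k\in\cA$ such that
\begin{equation*}
|\varphi_k|\leq1,\qquad\|\varphi_kp_k\|^2\leq15,\qquad\int(f_0-c)|p_k|^2\re\varphi_k\geq\delta_3 .
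\end{equation*}
Moreover, $\varphi_k=0$ on $Z$, and $\varphi_k\to0$ uniformly on the compact subsets of $\T\setminus Z$. If $f$ is even, we can take $\varphi_k^\sharp=\varphi_k$.
\end{lemma}

\begin{proof}
Put $w=(f_0-c)|p_k|^2$. We first show that $w$ is large on a fixed proportion of $I_k$. The function $q=N^{-1/2}e_{x_k}p_k$ belongs to $\im\Pi_{2n}$ and satisfies $|q|\leq\min(1,3\omega)|p_k|$. By \eqref{quasi}, $\|q\|\leq12$, and so $\|q\|_\infty\leq17N^{1/2}$. The entire function $Q(\xi)=N^{-1/2}q(x_k+\xi/N)$ therefore satisfies
\begin{equation*}
|Q(\xi)|\leq17e^{2|\im\xi|}\qquad\text{and}\qquad|Q(0)|\geq1/2 .
\end{equation*}
The entire functions with these two properties form a compact family which does not contain $0$. Hence there is $t>0$, depending only on $\ell$ and $\delta_1$, such that
\begin{equation*}
\big|\{\xi\in[-\ell-1,\ell+1];\ |Q(\xi)|\leq t\}\big|\leq\delta_1\ell/2 .
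\end{equation*}
Combining this with \eqref{spread} and $|p_k|\geq|q|$, we obtain $\delta_2>0$, independent of $\eta$ and $k$, and a set $Y\subset I_k$ with
\begin{equation}\label{large}
|Y|\geq\delta_2/N\qquad\text{and}\qquad|w|\geq\delta_2N\ \text{ on }Y .
\end{equation}

We now argue by duality. If $H^1_0$ is the space of functions of $H^1$ with mean zero, then $H^\infty$ is the dual of $L^1/H^1_0$. Since $\Omega_kH^1_0=H^1_0$,
\begin{equation}\label{dual}
\sup\Big\{\re\int w\Omega_k\phi;\ \phi\in H^\infty,\ |\phi|\leq1\Big\}=\inf_{F\in H^1_0}\int|w-F|\,\omega .
\end{equation}
Take $F\in H^1_0$ and put $\tau=\int|w-F|\omega$. As $w$ is real, $\int|\im F|\omega\leq\tau$. Moreover, $\re F=-\mathcal H(\im F)$, where $\mathcal H$ is the conjugation operator, with kernel $\cot((x-y)/2)$. For $x\in I_k$ and $y\notin3I_k$, this kernel is bounded by $2/|x-y|\leq6N\omega(y)$. Thus, on $I_k$,
\begin{equation*}
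|w|\leq|w-F|+|\mathcal H({\bf 1}_{3I_k}\im F)|+6N\tau .
\end{equation*}
If $\tau\leq\delta_2/18$, one of the first two terms is at least $\delta_2N/3$ at almost every point of $Y$. Since $\omega\geq1/C$ on $3I_k$, Markov's inequality and Kolmogorov's weak $L^1$ bound for $\mathcal H$ give
\begin{equation*}
\delta_2/N\leq|Y|\leq C\tau/(\delta_2N).
\end{equation*}
In all cases $\tau\geq2\delta_3$, where $2\delta_3=\min(\delta_2/18,\delta_2^2/C)$. So both sides of \eqref{dual} are at least $2\delta_3$.

The supremum in \eqref{dual} is unchanged if we require that $\phi\in\cA$ and $\phi=0$ on $Z$. To see this, replace $\phi(z)$ by $\phi(rz)\prod_{y\in Z}((1-e^{-iy}z)/2)^s$, and use dominated convergence as $r\uparrow1$ and $s\downarrow0$. We choose such a $\phi$ with $\re\int w\Omega_k\phi\geq\delta_3$ and set $\varphi_k=\Omega_k\phi$. The other properties follow from $|\varphi_k|\leq\omega$. If $f$ is even, then $w$ and $|p_k|$ are even, and we replace $\varphi_k$ by $(\varphi_k+\varphi_k^\sharp)/2$.
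\end{proof}

For a measurable function $\varphi$ with $|\varphi|\leq1$, we define the symbol
\begin{equation*}
G_\varphi=\frac{2\re(c+\varphi)-f_0}{|c+\varphi|^2}.
\end{equation*}
Since $c\in[7,10]$ and $f_0\leq10$, we have $1/C\leq G_\varphi\leq C$. The pair $(f_0,G_\varphi)$ gives equality in \eqref{key}, with $\kappa=1$ and $h=c+\varphi$. By Lemma \ref{l1},
\begin{equation}\label{upper}
\limsup_{n\to\infty}\Lambda_n(f_0,G_\varphi)\leq1\qquad\text{if }\varphi\in\cA .
\end{equation}
The next estimate will allow us to exceed this bound at $n=n_k$.

\begin{lemma}\label{l11}
Let $p\in\im\Pi_n$ and $u=p-c^{-1}(1-\Pi_n)f_0p$. For $|\varphi|\leq1$,
\begin{equation}\label{gain}
\int f_0|p|^2-\int\frac{|u|^2}{G_\varphi}\geq\frac2c\int(f_0-c)|p|^2\re\varphi-C_0\big(\|\varphi p\|^2+\|(A-c)p\|^2\big).
\end{equation}
\end{lemma}

\begin{proof}
Write $G=G_\varphi$, $h=c+\varphi$ and $s=(A-c)p$. From $f_0=2\re h-G|h|^2$, the left-hand side of \eqref{gain} equals
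\begin{equation*}
2\re\<p-u,hp\>-\int\frac{|u-Ghp|^2}{G}.
\end{equation*}
The function $p-u=c^{-1}((f_0-c)p-s)$ is orthogonal to $p$. Hence
\begin{equation*}
2\re\<p-u,hp\>=\frac2c\int(f_0-c)|p|^2\re\varphi-\frac2c\re\<s,\varphi p\>.
\end{equation*}
On the other hand, $u=c^{-1}((2c-f_0)p+s)$, while $Gh=(2\re h-f_0)/\overline h$ differs from $(2c-f_0)/c$ by at most $C|\varphi|$. Thus $|u-Ghp|\leq C(|\varphi p|+|s|)$, and the lemma follows.
\end{proof}

For $p=p_k$ and $\varphi=\varepsilon\varphi_k$, the right-hand side of \eqref{gain} is at least
\begin{equation*}
\gamma_0=\varepsilon\delta_3/5-15C_0(\varepsilon^2+\eta).
\end{equation*}
We fix $\varepsilon\in\,]0,1/2]$, and then $\eta$, so that $\gamma_0>0$.

\subsection{Superposition of the scales}

We select $k_1<k_2<\cdots$ by induction, in such a way that
\begin{equation*}
\Phi_j=\sum_{i\leq j}\varphi_{k_i}\qquad\text{and}\qquad\Theta_j=\sum_{i\leq j}|\varphi_{k_i}|
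\end{equation*}
satisfy $\max\Theta_j<2$. The index $k_1$ is arbitrary. Suppose that $k_1,\ldots,k_j$ have been chosen. By \eqref{upper}, there is $l_j\geq j$ with $\Lambda_{l_j}(f_0,G_{\varepsilon\Phi_j})\leq1+1/j$. The entries of a Toeplitz matrix depend continuously on the symbol in $L^2(\T)$, and $p_{k_j}$ is a bounded function. So there is $r_j>0$ such that the conditions $|\Phi|\leq2$ and $\|\Phi-\Phi_j\|\leq r_j$ imply
\begin{equation}\label{stable}
\Lambda_{l_j}(f_0,G_{\varepsilon\Phi})\leq1+2/j\qquad\text{and}\qquad\|(\Phi-\Phi_j)p_{k_j}\|\leq1/j .
\end{equation}
The functions $\Phi_j$ and $\Theta_j$ are continuous and vanish on $Z$. By Lemmas \ref{l9} and \ref{l10}, every large $k$ therefore satisfies
\begin{gather*}
\max(\Theta_j+|\varphi_k|)<2,\qquad\|\Phi_jp_k\|\leq1/j,\qquad\|\varphi_k\|\leq2^{-j}\min_{i\leq j}r_i,\\
|\varphi_k(x)|\leq2^{-j}\quad\text{when }\dist(x,Z)\geq1/j .
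\end{gather*}
We take such a $k>k_j$ for $k_{j+1}$.

The sequence $\Phi_j$ converges in $L^2(\T)$, and locally uniformly outside $Z$, to a function $\Phi$. It satisfies $|\Phi|\leq2$ and \eqref{stable} for all $j$. With $G=G_{\varepsilon\Phi}$, we get
\begin{equation}\label{inf}
\liminf_{n\to\infty}\Lambda_n(f_0,G)\leq1 .
\end{equation}
From now on, $k$ runs through the $k_j$. Then $\|(\Phi-\varphi_k)p_k\|\to0$. Let $u_k$ be associated with $p_k$ as in Lemma \ref{l11}, and let $v_k=G^{-1/2}u_k$. We have $\Pi_{n_k}G^{1/2}v_k=p_k$. Since $(p_k)$ is bounded, \eqref{gain} with $\varphi=\varepsilon\Phi$ gives
\begin{equation*}
\<B_{n_k}(f_0,G)v_k,v_k\>\geq\|v_k\|^2+\gamma_0+o(1).
\end{equation*}
The sequence $(v_k)$ is bounded and concentrated by Lemma \ref{l8}. Its norm is bounded below, because $\|u_k\|\geq\|p_k\|\geq|\<p_k,e_{x_k}\>|\geq1/2$. Hence there is $\gamma>0$ such that, for large $k$,
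\begin{equation}\label{sup}
\<B_{n_k}(f_0,G)v_k,v_k\>\geq(1+3\gamma)\|v_k\|^2 .
\end{equation}

It remains to pass from $f_0$ to $f=f_0+\psi$. For $0<\rho<1$, put
\begin{equation*}
\theta=(1-\chi/\rho)_+\qquad\text{and}\qquad g=(\theta G^{1/2}+\rho)^2 .
\end{equation*}
Since $0\leq\psi\theta\leq\rho$, formula \eqref{comm} gives, uniformly in $n$,
\begin{equation*}
\|B_n(f,g)-\theta B_n(f_0,G)\theta\|\leq C\big(\rho+\|\psi\Pi_n\theta\|\big)\leq2C\big(\rho+\|[\psi,\Pi]\theta\|\big).
\end{equation*}
The operator $[\psi,\Pi]$ is compact, and the self-adjoint operator $\theta$ tends strongly to $0$ as $\rho\to0$. We fix $\rho$ so that the right-hand side is at most $\gamma$. Then \eqref{inf} and $0\leq\theta\leq1$ yield
\begin{equation*}
\liminf_{n\to\infty}\Lambda_n(f,g)\leq1+\gamma .
\end{equation*}
On the other hand, $0\leq1-\theta\leq\chi/\rho$, so that $\|\theta v_k-v_k\|\to0$. By \eqref{sup},
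\begin{equation*}
\limsup_{n\to\infty}\Lambda_n(f,g)\geq1+2\gamma .
\end{equation*}
As $g\geq\rho^2$, we have $\sup(fg)>0$, and \eqref{lower} gives the remaining inequalities of {\it b)}. Outside $Z$, the symbol $g$ is continuous wherever $f$ is. If $f$ is even, then $\Phi^\sharp=\Phi$, and $G$, $\theta$ and $g$ are even. This ends the proof of Theorem \ref{t3}.

\section{Proof of the other results}\label{s7}

\subsection{Proof of Corollary \ref{c1}}\label{s71}

If $f\in\VMO$, the operator $T(f)T(g)-T(fg)=\Pi[f,\Pi]g\Pi$ is compact by \eqref{ess}. Subtracting its adjoint, we see that $[T(f),T(g)]$ is compact. The same is true if $g\in\VMO$. Theorem \ref{t2} thus shows that {\it a)} implies {\it b)}, which implies {\it c)}. If {\it c)} holds, Theorem \ref{t3} gives $f_+\in\VMO$ and $(-f)_+\in\VMO$, hence {\it a)}.

Finally, let $g\geq0$ with $g\notin\VMO$. Theorem \ref{t3}, applied to $g=g_+$, provides $f\geq0$ such that $\lambda^n_{\max}(g,f)=\lambda^n_{\max}(f,g)$ has no limit.

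\subsection{Proof of Example \ref{ex}}

For $f,g\geq0$ and $n\in\N\cup\{\infty\}$, we have $\lambda^n_{\max}(f,g)=\|f^{1/2}\Pi_ng^{1/2}\|^2$. The bound follows from $\Pi_n=\Pi-e^{i(n+1)x}\Pi e^{-i(n+1)x}$.

Let $\varepsilon>0$ be small. For $k\geq1$, choose $n_k$ such that $d_k=\pi/(n_k+1)\leq\varepsilon8^{-k}$, and put
\begin{equation*}
F_k=[2^{-k},2^{-k}+\varepsilon d_k],\qquad E_k=F_k+d_k .
\end{equation*}
Let $f$ and $g$ be the indicator functions of $\bigcup E_k$ and $\bigcup F_k$. Off the diagonal, the kernels of $\Pi$ and $\Pi_n$ with respect to $dy/2\pi$ are
\begin{equation*}
\frac1{1-e^{i(x-y)}}\qquad\text{and}\qquad\frac{1-e^{i(n+1)(x-y)}}{1-e^{i(x-y)}} .
\end{equation*}
On $E_k\times F_k$ and for $n=n_k$, they equal $id_k^{-1}(1+\CO(\varepsilon))$ and $2id_k^{-1}(1+\CO(\varepsilon))$. Thus, uniformly in $k$,
\begin{equation*}
\|{\bf 1}_{E_k}\Pi{\bf 1}_{F_k}\|=\frac{\varepsilon}{2\pi}+\CO(\varepsilon^2),\qquad\|{\bf 1}_{E_k}\Pi_{n_k}{\bf 1}_{F_k}\|=\frac\varepsilon\pi+\CO(\varepsilon^2).
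\end{equation*}
For $j\neq k$, we have $\dist(E_j,F_k)\geq2^{-(j+k)/2}/C$. So the Hilbert--Schmidt norm of $\sum_{j\neq k}{\bf 1}_{E_j}\Pi{\bf 1}_{F_k}$ is at most $C\varepsilon\sum_k2^kd_k=\CO(\varepsilon^2)$. It follows that $\|f\Pi g\|=\varepsilon/2\pi+\CO(\varepsilon^2)$, whereas $\|f\Pi_{n_k}g\|\geq\varepsilon/\pi+\CO(\varepsilon^2)$. It suffices to take $\varepsilon$ small enough.

\subsection{Proof of Corollary \ref{c2}}

The link between the extreme eigenvalues and the rate function is due to Bercu, Gamboa and Rouault \cite{BGR}. We recall it in the form that we need.

\begin{lemma}\label{l12}
Suppose that $\min(\lambda^n_{\min}(f,g),0)\to\alpha$ and $\max(\lambda^n_{\max}(f,g),0)\to\beta$ along a subsequence. Along this subsequence, $(\cW_n(f))$ satisfies an LDP with good rate function $J=J_{\alpha,\beta}$.
\end{lemma}

\begin{proof}
The variable $\cW_n(f)$ has the law of $n^{-1}\sum_k\lambda^n_kY_k^2$, where the $Y_k$ are independent standard Gaussian variables. By \eqref{szego}, its normalized cumulant generating function tends to $L$ on the open interval $D=D_{\alpha,\beta}$, which contains $0$. As in the G\"artner--Ellis theorem \cite{DZ}, Chebyshev's inequality gives the upper bound, and an exponential change of measure gives the local lower bound at the points of $L'(D)$. Since $J$ is monotone on each side of $L'(0)$, this lower bound extends to the closure of $L'(D)$.

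Let $y>b=\sup L'(D)$. If $\beta=0$, then $J(y)=+\infty$. If $\beta>0$, then $J(y)=J(b)+(y-b)/(2\beta)$. In that case, remove from the sum the term carrying the largest eigenvalue. The rest has the same limit $L$ on $D$, so it obeys the lower bound at $b$. The removed term is independent of the rest, and it lies in a given neighborhood of $y-b$ with probability at least $\exp(-n(y-b)/(2\beta)+o(n))$. This gives the lower bound at $y$. The case $y<\inf L'(D)$ is symmetric.
\end{proof}

Part {\it a)} follows from Lemma \ref{l12}, Theorem \ref{t2} and Section \ref{s71}. For {\it b)}, changing the sign of $f$ if necessary, we assume $f_+\notin\VMO$. The even symbol $g$ of Theorem \ref{t3} is the spectral density of a centered real stationary Gaussian process. Lemma \ref{l12} applies to two subsequences with different positive values of $\beta$. Since $J_{\alpha,\beta}(y)/y\to1/(2\beta)$ as $y\to+\infty$, the two rate functions are different. An LDP for the whole sequence would hold along both subsequences, contradicting the uniqueness of the rate function \cite[Lemma 4.1.4]{DZ}.

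\end{document}
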